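\documentclass[3p,times]{elsarticle}

\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[ruled,linesnumbered,noend]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{example*}{Example}

\newcommand{\Ev}{{\square}}
\newcommand{\Od}{{\bigcirc}}
\newcommand{\Ra}{{\triangle}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\Attr}{\textnormal{\textsc{Attr}}}
\newcommand{\Edges}{\textnormal{\textsc{Edges}}}
\newcommand{\Live}{\textnormal{\textsc{LiveGroups}}}
\newcommand{\Solve}{\textnormal{\textsc{Solve}}}
\newcommand{\PT}{\textnormal{\textsc{ParityTemplate}}}

\begin{document}

\begin{frontmatter}

\title{Almost-Sure Winning Strategy Templates for Stochastic Parity Games:\\ An Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

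\begin{abstract}
A \emph{strategy template} describes many strategies at once through constraints on the edges of a game. Phalakarn, Pruekprasert, and Hasuo construct a template for a finite stochastic parity game by replacing the random vertices with gadgets, computing a template for the resulting deterministic game, and deleting the gadget edges. Their main theorem says that this template is almost-sure winning. We give a short, self-contained proof, for the same algorithm and for arbitrary randomized, history-dependent strategies. It consists of one induction and one lifting lemma, both about finite graphs and both stated for either player. It uses no ranking functions, no determinacy theorem, and no correctness result for the gadgets or for deterministic templates. We also give a five-vertex counterexample to the companion theorem on positive winning, and we prove a corrected version for parity objectives.
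\end{abstract}

\begin{keyword}
stochastic game \sep parity game \sep strategy template \sep almost-sure winning \sep positive winning
\end{keyword}

\end{frontmatter}

\section{Introduction}

A controller that faces both an adversary and random disturbances can be modeled as a player of a \emph{stochastic game} on a graph, with a parity objective as its specification. One winning strategy yields one controller. A \emph{strategy template} yields a family of them: it lists edges that must never be used, edges that may be used only finitely often, and groups of edges that must not be neglected forever. The controller can then switch to another member of the family when an action fails or a requirement is added.

This freedom is useful only if every strategy that follows the template wins. Phalakarn, Pruekprasert, and Hasuo~\cite{PPH} give an algorithm, $\PT$, and their main theorem~\cite[Thm.~14]{PPH} states that its output has this property for almost-sure winning. We prove that theorem from first principles.

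\subsection{Related Works}

Anand, Nayak, and Schmuck~\cite{ANS} obtained winning templates for deterministic parity games by extending Zielonka's recursive algorithm~\cite{Zielonka}. The three kinds of constraints come from~\cite{AMNS}. Chatterjee, Jurdzi\'nski, and Henzinger~\cite{CJH} designed the gadget that reduces almost-sure winning in stochastic parity games to winning in deterministic ones. The algorithm of~\cite{PPH} combines these two constructions, and Baier et al.~\cite{BCCKS} have recently used it as a component of certificates for quantitative objectives.

The only earlier argument for the theorem that we know is the one in~\cite{PPH}. It is one paragraph long because it delegates the work. First, it invokes the correctness of deterministic templates~\cite[Thm.~4]{ANS}, which builds on that of Zielonka's algorithm. Second, it invokes the strategy translation in the correctness proof of the gadget. That proof passes through memoryless strategies, parity rankings, and almost-sure rankings; see~\cite{CJH} and the account in~\cite{CP}. Both directions of the reduction are needed, since the theorem concerns \emph{every} almost-sure winning vertex. Third, it transfers templates by analogy with strategies. This last step needs an argument of its own: deleting the gadget edges from an arbitrary winning template can destroy the winning property (Sect.~\ref{sec:why}).

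Our proof borrows the following ideas. Its induction follows the case analysis of~\cite{Zielonka,ANS}. Describing a random play by its recurrent edges is the end-component method~\cite{deAlfaro}. Choosing moves inside a gadget according to a given end component is a known way to analyze such reductions, see e.g.~\cite{CAH}. Templates for player Odd, of a different kind, were used for fair parity games in~\cite{SS}.

\subsection{Contributions}

We reason about subgraphs and their \emph{closed parts}, in place of strategies and their plays. A subgraph can be carried through the gadgets directly, because it need not remain strongly connected. Our contributions are the following.
\begin{enumerate}
\item We prove~\cite[Thm.~14]{PPH} for the unchanged algorithm, without relying on any cited result. One induction (Lem.~\ref{lem:closed}) replaces the correctness proofs of Zielonka's algorithm and of deterministic templates. One lifting lemma (Lem.~\ref{lem:lift}) replaces both directions of the gadget reduction and the transfer of templates. (Sect.~\ref{sec:as})
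\item We show that the template of~\cite[Thm.~18]{PPH} need not be positive winning. For parity objectives, our proof yields a modified template that is both almost-sure and positive winning. (Sect.~\ref{sec:pos})
\end{enumerate}
We do not treat the separate algorithms of~\cite{PPH} for safety, reachability, B\"uchi, and co-B\"uchi objectives, nor those for composing templates.

\section{Preliminaries}

\subsection{Stochastic Games}

\begin{definition}[Stochastic Parity Game]
A \emph{stochastic game} $G=(V,E,(V_\Ev,V_\Od,V_\Ra))$ is a finite directed graph without dead ends whose vertices are partitioned among the players Even ($\Ev$), Odd ($\Od$), and Random ($\Ra$). It is \emph{deterministic} if $V_\Ra=\emptyset$. Given priorities $p:V\to\mathbb{N}$, an infinite path, or \emph{play}, satisfies the \emph{parity objective} $\varphi$ if the least priority that it visits infinitely often is even.
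\end{definition}

Random picks a successor uniformly. A \emph{strategy} of Even or Odd assigns a distribution on successors to each history that ends in a vertex of that player. An initial vertex and a pair of strategies determine a probability measure $\Pr$ on plays. We write $W_\Ev$ for the set of vertices from which some strategy of Even achieves $\Pr[\varphi]=1$ against all strategies of Odd.

The letter $a$ ranges over $\{\Ev,\Od\}$, and $\bar a$ is the opponent of $a$. Even numbers \emph{favor} Even, and odd numbers favor Odd. We let $E_a:=E\cap(V_a\times V)$. The \emph{sources} of a set of edges are the vertices at which its edges start.

\begin{definition}[Subgraph, Closed Part]
A \emph{subgraph} is a nonempty set $H$ of edges, each of which ends in a source of $H$. We write $V(H)$ for its set of sources, and say that $H$ \emph{meets} $X$ if $V(H)\cap X\neq\emptyset$.
\begin{itemize}[nosep]
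\item A \emph{closed part} of $H$ is a nonempty set $S\subseteq V(H)$ that no edge of $H$ leaves.
\item $H$ is \emph{fair} if it contains all edges that start in $V(H)\cap V_\Ra$.
\item $H$ \emph{respects} a family $\LL$ of edge sets if it contains an edge of every $L\in\LL$ that has a source in $V(H)$.
\end{itemize}
\end{definition}

The set $V(H)$ is a closed part of $H$, and it is the only one if $H$ is strongly connected. The \emph{limit} of a play is the set of edges that it uses infinitely often. This is a strongly connected subgraph.

\begin{lemma}\label{lem:fair}
For every initial vertex and every pair of strategies, the limit of the play is almost surely fair.
\end{lemma}
\begin{proof}
Fix a time $t$ and an edge $(u,w)$ with $u\in V_\Ra$. The probability that $u$ is visited at least $n$ times after time $t$, and that none of the first $n$ such visits is followed by $w$, is at most $(1-1/|V|)^n$. Let $n\to\infty$ and take the union over all $t$ and $(u,w)$.
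\end{proof}

\subsection{Set Operators}

In a deterministic game, $\Edges_a(X,Y)$ is the set of edges from vertices of player $a$ in $X$ to vertices in $Y$. A \emph{subgame} is a set $U$ of vertices each of which has a successor in $U$. When working in $U$, we disregard all other vertices and their incident edges. Given $X\subseteq U$, start with $Y=X$ and repeat the following two steps.
\begin{enumerate}[nosep]
\item While some vertex of $U\setminus Y$ has all its successors in $Y$, add it to $Y$.
\item Let $L=\Edges_a(U\setminus Y,Y)$. If $L=\emptyset$, stop. Otherwise record $L$ and add its sources to $Y$.
\end{enumerate}
The final $Y$ is the \emph{attractor} $A=\Attr_a(U,X)$, and the recorded groups form the family $\Live_a(U,X)$. We use three properties.
\begin{enumerate}[label=(A\arabic*),leftmargin=*]
\item Each vertex of $A\setminus X$ has a successor in $A$, and all its successors are in $A$ if it belongs to $\bar a$. The recorded groups consist of edges from $A\setminus X$ to $A$, and no two of them share a source.
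\item $U\setminus A$ is a subgame, and player $a$ has no edge from $U\setminus A$ into $A$.
\item If a subgraph $K$ in $U$ respects $\Live_a(U,X)$ and meets $A$, then it meets $X$.
\end{enumerate}
The first two are immediate from the construction. For (A3), whenever either step adds a vertex of $K$ to $Y$, some edge of $K$ ends in the previous $Y$, so $K$ already met $Y$.

\subsection{Reducing Stochastic Parity Games}

The reduction of~\cite{CJH}, as used in~\cite[Alg.~1]{PPH}, turns $G$ into a deterministic game $G'$ with vertex set $V'\supseteq V$. The vertices of $V_\Ev\cup V_\Od$ keep their owners, priorities, and outgoing edges. Each $v\in V_\Ra$ is replaced by a \emph{gadget} with three layers.
\begin{itemize}
\item The \emph{entry} is $v$ itself. It belongs to Odd, has priority $p(v)$, and its successors are the middle vertices.
\item The \emph{middle vertices} are $\langle v,i\rangle$ for $0\le i\le\lceil p(v)/2\rceil$. They belong to Even and have priority $p(v)$. The successors of $\langle v,i\rangle$ are those of the exits $[v,2i-1]$ and $[v,2i]$ that exist.
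\item The \emph{exits} are $[v,j]$ for $0\le j\le p(v)$. The exit $[v,j]$ has priority $j$ and belongs to the player whom $j$ does \emph{not} favor. Its successors are the successors of $v$ in $G$.
\end{itemize}

\section{Almost-Sure Winning Strategy Templates}\label{sec:as}

We use the definitions of~\cite{PPH}.

\begin{definition}[Strategy Template]
A \emph{strategy template} $T=(P,\LL,C)$ consists of \emph{prohibited edges} $P\subseteq E_\Ev$, \emph{live-groups} $\LL\subseteq 2^{E_\Ev}$, and \emph{co-live edges} $C\subseteq E_\Ev$. A play satisfies $\psi_T$ if it never uses an edge of $P$, and its limit respects $\LL$ and is disjoint from $C$.
\end{definition}

\begin{definition}[Almost-Sure Winning Strategy Template]
The template $T$ is \emph{almost-sure winning} if $\Pr[\psi_T]=1$ implies $\Pr[\varphi]=1$, for every initial vertex in $W_\Ev$ and every pair of strategies.
\end{definition}

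\subsection{Constructing Templates}

Algorithm~\ref{alg:solve} computes, for \emph{each} player $a$, a triple $\tau_a=(Z_a,\LL_a,C_a)$ consisting of a region, live-groups, and co-live edges. Discarding $\LL_\Od$ and $C_\Od$, and writing out the cases $b=\Ev$ and $b=\Od$ separately, gives the algorithm of~\cite{ANS} as stated in~\cite[Alg.~7]{PPH}. (The extra test there, whether $A$ is the whole game, is the case of an empty first recursive call.) The components $\LL_\Od$ and $C_\Od$ do not affect the others. We keep them so that one argument serves both players.

\begin{algorithm}[t]
\DontPrintSemicolon
\SetAlgoNoLine
$\Solve(U)$\\ \Indp
\lIf{$U=\emptyset$}{\Return $\tau_\Ev=\tau_\Od=(\emptyset,\emptyset,\emptyset)$}
$X\gets$ the vertices of least priority in $U$;\ \ $b\gets$ the player favored by this priority;\ \ $c\gets\bar b$\\
$A\gets\Attr_b(U,X)$;\ \ $(Z'_a,\LL'_a,C'_a)_{a}\gets\Solve(U\setminus A)$;\ \ $D\gets Z'_c$\\
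\lIf{$D=\emptyset$}{\Return $\tau_b=(U,\ \LL'_b\cup\Live_b(U,X),\ C'_b)$ and $\tau_c=(\emptyset,\emptyset,\emptyset)$}
$B\gets\Attr_c(U,D)$;\ \ $(Z''_a,\LL''_a,C''_a)_{a}\gets\Solve(U\setminus B)$\\
$\tau_b\gets(Z''_b,\ \LL''_b,\ C''_b)$\\
$\tau_c\gets(B\cup Z''_c,\ \ \LL'_c\cup\Live_c(U,D)\cup\LL''_c,\ \ C'_c\cup\Edges_c(D,U\setminus D)\cup C''_c)$\\
\Return $\tau_b$ and $\tau_c$
\caption{The recursion of~\cite{Zielonka,ANS} on a subgame $U$, written for both players.}\label{alg:solve}
\end{algorithm}

The algorithm $\PT(G,p)$ of~\cite[Alg.~8]{PPH} runs $\Solve(V')$ on $G'$ and deletes the gadget edges. Thus it returns $T=(P,\LL,C)$ with
\begin{equation}\label{eq:T}
P=E_\Ev\cap(Z_\Ev\times Z_\Od),\qquad \LL=\{L\cap E_\Ev: L\in\LL_\Ev\},\qquad C=C_\Ev\cap E_\Ev .
\end{equation}

By an immediate induction, the regions returned by $\Solve(U)$ partition $U$, and all edges in $C_a$ or in a group of $\LL_a$ start at vertices of player $a$ in $Z_a$. We define the set of \emph{free edges} of $a$ as
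\[
F_a:=\{\text{edges with both ends in }Z_a\}\setminus C_a .
\]

\begin{lemma}[Closed Parts]\label{lem:closed}
For every subgame $U$ and each player $a$, the output of $\Solve(U)$ satisfies the following.
\begin{enumerate}[label=\textup{(\roman*)},nosep]
\item Every vertex of $Z_a$ has an outgoing edge in $F_a$. If it belongs to $\bar a$, all its outgoing edges in $U$ are in $F_a$.
\item The groups of $\LL_a$ are subsets of $F_a$, and no two of them share a source.
\item Every subgraph $K\subseteq F_a$ that respects $\LL_a$ has a closed part whose least priority favors $a$.
\end{enumerate}
\end{lemma}
\begin{proof}
We use induction on $|U|$, and write $F'_a$ and $F''_a$ for the free edges of the two recursive calls. There is nothing to prove if $Z_a=\emptyset$. Three cases remain.

\emph{Case $D=\emptyset$ and $a=b$.} Here $Z_a=U$, $Z'_a=U\setminus A$, and $F_a$ consists of $F'_a$ and all edges with an end in $A$. So (i) and (ii) follow from the induction hypothesis and (A1). If $K$ meets $X$, then $V(K)$ is the required closed part. Otherwise $K$ does not meet $A$, by (A3). Then $K\subseteq F'_a$, and the induction hypothesis applies.

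\emph{Case $D\ne\emptyset$ and $a=b$.} The triple is that of the second call, and by (A2) the opponent $c$ has no edge from $U\setminus B$ into $B$. So all three claims are inherited.

\emph{Case $D\ne\emptyset$ and $a=c$.} The opponent $b$ cannot leave $D$: there is no such edge into $A$ by (A2), and none within $U\setminus A$ by induction. The edges by which $a$ can leave $D$ are co-live. Hence the free edges starting in $D$ are exactly those of $F'_a$. The set $F_a$ also contains all edges from $B\setminus D$ to $B$, all edges from $Z''_a$ to $B$, and $F''_a$. This gives (i) and (ii), by induction on the two sets $D$ and $Z''_a$, and by (A1) on $B\setminus D$.

If $K$ meets $D$, its edges starting in $D$ form a subgraph $K'\subseteq F'_a$. This subgraph respects $\LL'_a$, because all edges of those groups start in $D$. By induction $K'$ has a closed part as required, and this is also a closed part of $K$. If $K$ does not meet $D$, then it does not meet $B$, by (A3). Then $K\subseteq F''_a$, and the induction hypothesis applies.
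\end{proof}

\subsection{Lifting Subgraphs through the Gadgets}

From now on, $Z_a$, $\LL_a$, $C_a$, and $F_a$ refer to $\Solve(V')$. A subgraph $H$ of the stochastic game $G$ \emph{obeys} player $a$ if its edges starting in $V_a\cap Z_a$ are in $F_a$ and it respects $\{L\cap E_a:L\in\LL_a\}$.

\begin{lemma}[Lifting]\label{lem:lift}
Let $H$ be a fair subgraph of $G$ that meets $Z_a$ and obeys $a$. Suppose that $q\in\mathbb{N}$ favors $\bar a$ and that all priorities in $H$ are at least $q$. Then $H$ has a closed part contained in $Z_a$ in which all priorities exceed $q$.

In particular, if a fair, strongly connected subgraph meets $Z_a$ and obeys $a$, then its least priority favors $a$.
\end{lemma}
\begin{proof}
In the gadget of each random vertex $v$ of $H$, we fix the following moves of $\bar a$.
\begin{itemize}[nosep]
\item If $\bar a$ is Odd, the entry moves to $\langle v,(q+1)/2\rangle$. The exit that follows has priority $q$ or $q+1$.
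\item If $\bar a$ is Even, each $\langle v,i\rangle$ moves to $[v,2i]$ if $2i\le q$, and to $[v,2i-1]$ otherwise.
\end{itemize}
These vertices exist because $q\le p(v)$. In both cases, every exit $[v,j]$ that remains reachable satisfies
\begin{equation}\label{eq:exit}
j\text{ favors }a\iff j>q .
\end{equation}

Consider the walks in $G'$ that start in $V(H)\cap Z_a$ and proceed as follows. At a vertex of $V_\Ev\cup V_\Od$, take any edge of $H$. At a gadget vertex, take the fixed move if there is one, and any edge of $F_a$ otherwise. As $H$ is fair, these walks visit only vertices of $H$ and their gadgets. As $H$ obeys $a$, Lem.~\ref{lem:closed}(i) shows that they use only edges of $F_a$ and can always be continued. Their edges therefore form a subgraph $K\subseteq F_a$.

The subgraph $K$ respects $\LL_a$. Indeed, let $u\in V(K)$ be a source of $L\in\LL_a$, so that $u$ belongs to $a$. If $u$ is a gadget vertex, then $K$ contains all free edges at $u$, and these include an edge of $L$ by Lem.~\ref{lem:closed}(ii). Otherwise $u\in V(H)\cap V_a$, so $H$ contains an edge of $L\cap E_a$. That edge starts in $V(H)\cap Z_a$ and hence lies in $K$.

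By Lem.~\ref{lem:closed}(iii), $K$ has a closed part $S\subseteq Z_a$ whose least priority favors $a$. Every priority in $K$ that favors $a$ exceeds $q$: for exits this is~\eqref{eq:exit}, and for other vertices the priority is at least $q$ and differs from $q$ in parity. Thus all priorities in $S$ exceed $q$. By~\eqref{eq:exit} again, each exit in $S$ has a priority that favors $a$. It therefore belongs to $\bar a$, and $K$ contains all its outgoing edges by Lem.~\ref{lem:closed}(i).

Consequently, if $S$ contains a vertex of the gadget of $v$, then it contains an exit of that gadget, and so it contains all successors of $v$ in $G$. At the other vertices of $S$, the subgraphs $K$ and $H$ have the same outgoing edges. So $S\cap V$ is nonempty and is the required closed part of $H$.

For the last claim, suppose that the least priority favors $\bar a$, and take it as $q$. We obtain a closed part that omits a vertex, which contradicts strong connectivity.
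\end{proof}

\subsection{Correctness of the Templates}

Let $u\in V_a\cap Z_a$. An edge of $F_a$ starting at $u$ is \emph{direct} if it lies in every group of $\LL_a$ that has $u$ as a source. By Lem.~\ref{lem:closed}(i) and (ii), every such $u$ has a direct edge. A subgraph of $G$ obeys $a$ whenever all its edges starting in $V_a\cap Z_a$ are direct.

\begin{proposition}\label{prop:main}
Let $T$ be the template~\eqref{eq:T}. Fix an initial vertex $s\in V$ and a pair of strategies.
\begin{enumerate}[label=\textup{(\alph*)},nosep]
\item Almost every play that visits $Z_\Ev$ and satisfies $\psi_T$ also satisfies $\varphi$.
\item If $s\in Z_\Od$ and almost surely all moves from $V_\Od\cap Z_\Od$ are direct, then $\Pr[\varphi]<1$.
\end{enumerate}
\end{proposition}
\begin{proof}
(a) Such a play never leaves $Z_\Ev$ once it is there. For moves of Even this is due to $P$, and for moves of Odd to Lem.~\ref{lem:closed}(i). For a random move $(v,w)$, apply Lem.~\ref{lem:closed}(i) along the path $v,\langle v,0\rangle,[v,0],w$: the entry and the exit belong to Odd, and $\langle v,0\rangle$ has only one successor. So the limit of the play lies in $Z_\Ev$, and by $\psi_T$ it obeys Even. It is almost surely fair by Lem.~\ref{lem:fair}, and then its least priority is even by Lem.~\ref{lem:lift}.

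(b) Let $R$ be the set of edges that are used with positive probability. This is a fair subgraph that meets $Z_\Od$ and obeys Odd. Lemma~\ref{lem:lift} with $q=0$ gives a closed part $S\subseteq Z_\Od$ of $R$. The play visits $S$ with positive probability, and almost surely it uses only edges of $R$. So, with positive probability, its limit is a fair subgraph of $R$ that lies in $Z_\Od$. Such a limit obeys Odd, because its edges starting in $V_\Od$ are direct. Its least priority is therefore odd by Lem.~\ref{lem:lift}.
\end{proof}

The first sentence of the next theorem is~\cite[Thm.~14]{PPH}. The second shows that the guarantee is not vacuous.

\begin{theorem}\label{thm:main}
For every stochastic game $G$ and priority function $p$, the template $T=\PT(G,p)$ is almost-sure winning for the parity objective. Moreover, $W_\Ev=V\cap Z_\Ev$, and Even has a pure memoryless strategy under which every play satisfies $\psi_T$.
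\end{theorem}
\begin{proof}
By Prop.~\ref{prop:main}(b), Odd prevents almost-sure winning from every vertex of $V\cap Z_\Od$ by using direct edges. Hence $W_\Ev\subseteq Z_\Ev$, and Prop.~\ref{prop:main}(a) shows that $T$ is almost-sure winning.

If Even fixes a direct edge at each vertex of $V_\Ev\cap Z_\Ev$, then every play avoids $P\cup C$ and has a limit that respects $\LL$. By Prop.~\ref{prop:main}(a), this strategy wins almost surely from all of $V\cap Z_\Ev$.
\end{proof}

\subsection{The Role of Closed Parts}\label{sec:why}

For strongly connected $K$, Lem.~\ref{lem:closed}(iii) says only that the deterministic template is winning. This alone would not suffice, as the following example shows.

\begin{example*}
Let $r$ be a random vertex with successors $u$ and $w$. The vertices $u,w,t$ belong to Even, with edges $(u,r)$, $(u,t)$, $(w,r)$, and $(t,t)$. The vertex $t$ has priority $0$ and the others have priority $1$, so $W_\Ev=V$. In $G'$, take the template with the single live-group $L=\{(u,t),(w,r)\}$, the single co-live edge $([r,1],w)$, and no prohibited edges.

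Even can follow this template, and every play of $G'$ that satisfies it is winning. Indeed, a losing play that uses the co-live edge finitely often must end up in the cycle $r,\langle r,1\rangle,[r,1],u$, which violates $L$. After the gadget edges are deleted, only $L$ remains. In $G$, always moving from $u$ to $r$ satisfies $L$ almost surely, through the edge $(w,r)$, but never reaches $t$.
\end{example*}

\section{Positive Winning Strategy Templates}\label{sec:pos}

Let $W_\Od$ be the set of vertices from which no strategy of Even achieves $\Pr[\varphi]>0$ against all strategies of Odd, and let $W_?:=V\setminus(W_\Ev\cup W_\Od)$.

\begin{definition}[Positive Winning Strategy Template~\cite{PPH}]
The template $T$ is \emph{positive winning} if $\Pr[\psi_T]=1$ implies $\Pr[\varphi]>0$, for every initial vertex outside $W_\Od$ and every pair of strategies.
\end{definition}

The construction in~\cite[Alg.~10]{PPH} extends an almost-sure winning template by prohibiting Even's edges from $W_?$ to $W_\Od$ and making Even's edges within $W_?$ co-live. Contrary to~\cite[Thm.~18]{PPH}, the result need not be positive winning.

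\begin{example*}
Let $u$ be the only vertex of Even, with two random successors $r_1$ and $r_2$. The successors of $r_1$ are $u$ and $\ell$, and those of $r_2$ are $t$ and $\ell$. The vertices $t$ and $\ell$ belong to Odd and have only self-loops. The priority of $t$ is $0$, and all other priorities are $1$. Then $W_\Ev=\{t\}$, $W_\Od=\{\ell\}$, and $W_?=\{u,r_1,r_2\}$. The only constraint produced is that $(u,r_1)$ and $(u,r_2)$ are co-live. If Even always moves to $r_1$, the play from $u$ almost surely ends in $\ell$. So it satisfies the template with probability $1$ and the objective with probability $0$.
\end{example*}

Here $u$ is almost surely visited only finitely often, so neither co-live edges nor live-groups can exclude the losing strategy. Prohibited edges are needed, and Sect.~\ref{sec:as} supplies suitable ones.

Let $\widehat G$ be the \emph{dual game}, obtained by exchanging $V_\Ev$ with $V_\Od$ and adding $1$ to every priority. Its parity objective is $\neg\varphi$. Let $Q:=V\cap\widehat Z_\Od$, where $\widehat Z_\Od$ is the region of Odd computed for $\widehat G$. An edge starting in $V_\Ev\cap Q$ is \emph{dual-direct} if it is a direct edge of Odd in $\widehat G$. Let $P^+$ be the set of edges that start in $V_\Ev\cap(Q\setminus W_\Ev)$ and are not dual-direct.

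\begin{theorem}
Let $(P,\LL,C)=\PT(G,p)$. Then $T^+=(P\cup P^+,\LL,C)$ is almost-sure and positive winning for the parity objective. Moreover, Even has a pure memoryless strategy under which every play satisfies $\psi_{T^+}$.
\end{theorem}
\begin{proof}
Since $\psi_{T^+}$ implies $\psi_T$, the template is almost-sure winning by Thm.~\ref{thm:main}. Even satisfies it by fixing direct edges in $W_\Ev$ and dual-direct edges in $Q\setminus W_\Ev$.

Now let $s\notin W_\Od$, and suppose that $\Pr[\psi_{T^+}]=1$ from $s$. By Thm.~\ref{thm:main} for $\widehat G$, Odd can enforce $\neg\varphi$ almost surely from $V\setminus Q$, so $s\in Q$. If the play visits $W_\Ev$ with positive probability, then $\Pr[\varphi]>0$ by Prop.~\ref{prop:main}(a). Otherwise, almost surely all moves from $V_\Ev\cap Q$ are dual-direct, and Prop.~\ref{prop:main}(b) for $\widehat G$ gives $\Pr[\neg\varphi]<1$.
\end{proof}

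\section{Conclusion}

We proved that the parity templates of~\cite{PPH} are almost-sure winning by establishing one property of closed parts along Zielonka's recursion and carrying it through the gadgets. Applied to Even, the argument shows that the template wins on the computed region. Applied to Odd, it shows that this region is the whole almost-sure winning set, and in the dual game it gives a positive winning template. That template uses only prohibited edges outside $W_\Ev$, and we leave open how permissive it can be made there.

\end{document}
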